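\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\newcommand{\C}{\mathbb C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}
\title{Invariant subspaces that survive a generic perturbation\\ of a matrix with Jordan blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
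\maketitle

\begin{abstract}
We ask which invariant subspaces of a complex matrix $A$ are approached by invariant subspaces of $A+tD$ as $t\to0$. For a direction $D$ that satisfies Lidskii's generic condition, we classify the subspaces that are approached under some perturbation $tD+o(t)$, and those that are approached under all such perturbations. As $D$ ranges over the generic directions, the subspaces obtained are exactly the marked ones. A given invariant subspace survives almost every complex direction if it is hyperinvariant, and almost no direction otherwise. For subspaces belonging to a single eigenvalue we also give the criterion for directions of low rank. For the nontrivial hyperinvariant ones we find the exact fractional order of convergence for almost every $D$.
\end{abstract}

\noindent{\bf Keywords} Invariant subspace, Generic perturbation, Jordan block, Hyperinvariant subspace, Marked subspace

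\noindent{\bf AMS subject classification} 15A18, 47A15, 47A55

\section{Introduction}

An invariant subspace whose eigenvalues are separated from the rest of the spectrum moves analytically with the matrix \cite{Kat80,SteS90}. Without this separation the Jordan structure matters. If $A$ is changed to $A+tD$ and $D$ satisfies a generic condition, a Jordan block of size $\rho$ produces $\rho$ eigenvalues at a distance of order $t^{1/\rho}$ from the original one \cite{Lid66,MorBO97,VisL60}. Xu \cite{Xu23} carried this theory over to invariant subspaces. He represents a perturbed subspace by a basis matrix $H_0+t^{1/\rho}H_1+\cdots$ and computes $H_0$ and $H_1$. He also observes that $H_0$ and $H_0+t^{1/\rho}H_1$ can be rank deficient. These terms therefore need not reveal the invariant subspace of $A$ from which the perturbed one originates. This leads to our question: \emph{which invariant subspaces of $A$ does a generic perturbation continue?}

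For arbitrary perturbations the answer is classical. An invariant subspace is \emph{stable} if every nearby matrix has a nearby invariant subspace. Bart, Gohberg and Kaashoek \cite{BarGK78} and Campbell and Daughtry \cite{CamD79} proved that all invariant subspaces belonging to an eigenvalue with one Jordan block are stable. With two or more blocks, only $\{0\}$ and the whole root subspace are. Worst-case rates for stable subspaces were studied in \cite{RanRR93}. Further positive results hold for perturbations that preserve part of the Jordan structure \cite{GohLR86,MinNO21}, but for a derogatory matrix these form a null set. We are not aware of an earlier classification for almost all perturbations.

Our answer involves two classes of subspaces that are defined algebraically. An invariant subspace is \emph{hyperinvariant} if it is invariant under every matrix that commutes with $A$. It is \emph{marked} if it is spanned by initial segments of the chains of some Jordan basis. See \cite{AstW09,FilHL77,GohLR86}. For complex perturbations and subspaces belonging to one eigenvalue $\lambda_0$, we prove the following.
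\begin{enumerate}
\item For each generic $D$ we find all limits of invariant subspaces of $A+tD+o(t)$, and all subspaces that are stable under these perturbations (Theorem~\ref{thm:main}). The case $A=0$ recovers the classical theorem just quoted.
\item A subspace is a limit for \emph{some} generic direction if and only if it is marked (Corollary~\ref{cor:marked}).
\item A subspace survives \emph{almost every} direction if it is hyperinvariant, and almost no direction otherwise (Theorem~\ref{thm:hyper}). For instance, every $\ker(A-\lambda_0I)^m$ survives almost every direction, whatever the number of Jordan blocks.
\item The same dichotomy holds for directions of rank $p$, with a criterion that involves only the $p$ largest block sizes (Theorem~\ref{thm:rank}). The generic Jordan structure under such perturbations is known from \cite{HorM94,MorD03}.
\item A hyperinvariant subspace other than $\{0\}$ and the root subspace is approached at the exact order $t^{1/q}$ for almost every $D$. The integer $q$ divides a block size and is determined by vanishing power sums of roots of unity (Theorem~\ref{thm:rate}).
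\end{enumerate}

Section~\ref{sec:pre} recalls the generic condition and decouples $A+tD$. Section~\ref{sec:dir} treats a fixed direction, Section~\ref{sec:ae} treats almost all directions, and Section~\ref{sec:rate} gives the orders of convergence. We conclude in Section~\ref{sec:con}.

The gap $\theta(\cM,\cM')$ is the spectral norm of the difference of the orthogonal projectors onto $\cM$ and $\cM'$. It makes the set of subspaces of $\C^n$ compact. For subspaces of equal dimension it is the largest distance from a unit vector of one to the other. We put
\[
\delta(\cM,B)=\min\{\theta(\cM,\cM'):B\cM'\subset\cM'\}.
\]
We write $f\asymp g$ if $f=O(g)$ and $g=O(f)$. If $\cM$ and $\cM'$ are invariant under the projectors $P_\alpha$ of a fixed direct decomposition of $\C^n$, then
\begin{equation}\label{eq:gap}
\theta(\cM,\cM')\asymp\max_\alpha\theta(P_\alpha\cM,P_\alpha\cM'),
\end{equation}
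with constants that depend only on the decomposition. The nilpotent Jordan block of size $j$ is $J_j$.

\section{Preliminaries}\label{sec:pre}

Let $A,D\in\C^{n\times n}$. After a shift, the eigenvalue under consideration is $\lambda_0=0$. Let $\cR$ be its root subspace and $N=A|_{\cR}$. Operators on $\cR$ are extended by zero on the other root subspaces when needed. An invariant subspace $\cM$ of $A$
\begin{itemize}
\item is \emph{$D$-stable} if $\delta(\cM,A+t_jD_j)\to0$ for all sequences $t_j\to0^+$ and $D_j\to D$;
\item \emph{survives} $D$ if $\delta(\cM,A+tD)\to0$ as $t\to0^+$;
\item is a \emph{$D$-limit} if $\delta(\cM,A+t_jD_j)\to0$ for some sequences $t_j\to0^+$ and $D_j\to D$.
\end{itemize}
Each property implies the next.

We use the notation of \cite{Xu23}. Suppose $N$ has $s_j$ Jordan blocks of size $j$ for $j=1,\ldots,k$, with $s_k>0$, and let $s=\sum s_j$. Collect a Jordan basis of $\cR$ in matrices $\Xi_{ji}\in\C^{n\times s_j}$, $1\le i\le j$, with $A\Xi_{j1}=0$ and $A\Xi_{ji}=\Xi_{j,i-1}$. Let the rows of the matrices $\Sigma_{ji}^*$ be the dual basis, vanishing on the other root subspaces. Then
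\begin{equation}\label{eq:dual}
\Sigma_{jj}^*=\Sigma_{j1}^*A^{j-1},\qquad \Sigma_{jj}^*A=0 .
\end{equation}
Put
\[
\wt\Xi_i=[\,\Xi_{i1}\ \ldots\ \Xi_{k1}\,],\qquad
\wt\Sigma_i=[\,\Sigma_{ii}\ \ldots\ \Sigma_{kk}\,],\qquad
W_i=\wt\Sigma_i^*D\wt\Xi_i .
\]
The void matrix $W_{k+1}$ counts as invertible. When $W_{\rho+1}$ is invertible, define
\[
W_\rho=\begin{bmatrix}W_{11}&W_{12}\\W_{21}&W_{\rho+1}\end{bmatrix},\qquad
G_\rho=-W_{\rho+1}^{-1}W_{21},\qquad S_\rho=W_{11}+W_{12}G_\rho .
\]
The direction $D$ is \emph{generic} if $W_1,\ldots,W_k$ are invertible. Then all $S_\rho$ are invertible as well. We call a generic $D$ \emph{simple} if no $S_\rho$ has a multiple eigenvalue. A change of Jordan basis replaces $W_i$ by an equivalent matrix and $S_\rho$ by a similar one, so these notions do not depend on the basis.

We will need the following model directions. Take any Jordan basis of $\cR$, with chains $b=1,\ldots,s$ of lengths $\rho_1\ge\cdots\ge\rho_s$. Let $P_b$ be the coordinate projector onto chain $b$. Let $C_b$ map the eigenvector of chain $b$ to the last vector of that chain, and all other basis vectors to zero. For
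\begin{equation}\label{eq:model}
D=\sum_b\gamma_bC_b
\end{equation}
the matrix $A+tD$ commutes with each $P_b$, and $(A+tD)^{\rho_b}P_b=t\gamma_bP_b$. In this basis $W_1$ is diagonal with entries $\gamma_b$. So $D$ is simple if the $\gamma_b$ are distinct and nonzero. Being simple amounts to the nonvanishing of a polynomial in $D$, and hence almost every $D$ is simple.

Now fix any $D$. A \emph{group} of $D$ is a pair $\alpha=(\rho,\gamma)$ such that $W_{\rho+1}$ is invertible and $\gamma$ is a nonzero eigenvalue of $S_\rho$. Its multiplicity $a$ is the algebraic multiplicity of $\gamma$. Choose closed discs $\Gamma_\alpha$ centered at $\gamma$ that avoid $0$ and are disjoint for groups with the same $\rho$. For complex $t\neq0$ the set
\[
Z_\alpha(t)=\{\lambda:\lambda^\rho/t\in\Gamma_\alpha\}
\]
has $\rho$ components. For small $|t|$ the sets of different groups are disjoint.

The eigenvalue count in the next lemma is Lidskii's theorem. We include a proof because we also need the resolvent bound. It combines the scaling of \cite{Lid66,MorBO97,Xu23} with the bordering method described in \cite{SjoZ07}.

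\begin{lemma}\label{lem:res}
Let $\alpha=(\rho,\gamma)$ be a group of $D$ with multiplicity $a$. There is a constant $c$ such that, for small complex $t\ne0$ and $D'$ near $D$, each component of $Z_\alpha(t)$ contains exactly $a$ eigenvalues of $A+tD'$, and
\[
\|(\lambda I-A-tD')^{-1}\|\le c/|t|,\qquad\lambda\in\partial Z_\alpha(t).
\]
\end{lemma}

\begin{proof}
Let $\wh\Xi=[\,\Xi_{11}\ \Xi_{22}\ \ldots\ \Xi_{kk}\,]$ and $\wh\Sigma=[\,\Sigma_{11}\ \Sigma_{21}\ \ldots\ \Sigma_{k1}\,]$. The range of $\wh\Xi$ complements $\range A$, and $\wh\Sigma^*$ is injective on $\ker A$. So near $\lambda=t=0$ we may write
\[
M=\begin{bmatrix}\lambda I-A-tD'&\wh\Xi\\ \wh\Sigma^*&0\end{bmatrix},\qquad
M^{-1}=\begin{bmatrix}R&R_+\\R_-&-F\end{bmatrix},
\]
with holomorphic blocks. The Schur complement formulas give
\begin{equation}\label{eq:schur}
\det(\lambda I-A-tD')=\pm\det M\det F,\qquad(\lambda I-A-tD')^{-1}=R+R_+F^{-1}R_- .
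\end{equation}
Since $(\lambda I-A)\sum_i\lambda^{i-1}\Xi_{ji}=\lambda^j\Xi_{jj}$, we have $F=\diag(\lambda^jI_{s_j})$ at $t=0$. Moreover $\partial_tF=-R_-D'R_+$, and $R_+=\wt\Xi_1$, $R_-=\wt\Sigma_1^*$ at $\lambda=t=0$. Hence
\[
F=\diag(\lambda^jI_{s_j})-t\,\wt\Sigma_1^*D'\wt\Xi_1+O\big(|t|(|\lambda|+|t|)\big).
\]
Put $t=z^\rho$, $\lambda=z\mu$ and $L=\diag(z^{-\min(j,\rho)}I_{s_j})$. As $z\to0$ and $D'\to D$, the matrix $LF$ converges, locally uniformly in $\mu$, to
\[
\begin{bmatrix}\diag(\mu^jI_{s_j})_{j<\rho}&0\\ *&\diag(\mu^\rho I_{s_\rho},0)-W_\rho\end{bmatrix}.
\]
Its determinant is a power of $\mu$ times $\pm\det W_{\rho+1}\det(\mu^\rho I-S_\rho)$. Rouch\'e's theorem gives the count. For $\mu^\rho\in\partial\Gamma_\alpha$ the matrix $(LF)^{-1}$ stays bounded, and $\|L\|\le1/|t|$. The bound now follows from (\ref{eq:schur}).
\end{proof}

For $t\ne0$ let
\[
P_\alpha(t,D')=\frac1{2\pi i}\oint_{\partial Z_\alpha(t)}(\lambda I-A-tD')^{-1}d\lambda,\qquad
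Y_\alpha(t,D')=\frac1t(A+tD')^\rho P_\alpha(t,D').
\]
Both are polynomials in $A+tD'$. It is classical that the total projector of a cycle of eigenvalues is single valued in $t$, possibly with a pole at $t=0$ \cite{Bau85,Kat80}. Our main tool is that no pole occurs here.

\begin{theorem}\label{thm:dec}
Let $\alpha=(\rho,\gamma)$ be a group of $D$ with multiplicity $a$. Then $P_\alpha(t,D')$ and $Y_\alpha(t,D')$ extend holomorphically to a neighborhood of $(0,D)$. Their values $P_\alpha$ and $Y_\alpha$ at $(0,D)$ commute with $A$. Put $\cV_\alpha=\range P_\alpha$, $N_\alpha=A|_{\cV_\alpha}$ and $\cK_\alpha=\ker N_\alpha$.
\begin{enumerate}
\item[(a)] $N_\alpha$ is nilpotent and has $a$ Jordan blocks, all of size $\rho$.
\item[(b)] The map $\varphi\mapsto\wt\Xi_\rho\left[\begin{smallmatrix}I\\G_\rho\end{smallmatrix}\right]\varphi$ takes the root subspace of $S_\rho$ at $\gamma$ bijectively onto $\cK_\alpha$, and it intertwines $S_\rho$ with $Y_\alpha$. The only eigenvalue of $Y_\alpha$ on $\cV_\alpha$ is $\gamma$.
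\item[(c)] $P_\alpha P_\beta=0$ for different groups. If $D$ is generic, then $\cR=\bigoplus_\alpha\cV_\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
The contour depends on $t$ and not on a choice of $t^{1/\rho}$, and locally it can be held fixed. So both functions are single valued and holomorphic for $t\ne0$. The contour has length $O(|t|^{1/\rho})$, and $Y_\alpha(t,D')$ is the same integral with the bounded factor $\lambda^\rho/t$ inserted. By Lemma~\ref{lem:res}, both functions are $O(|t|^{1/\rho-1})=o(1/|t|)$. Their Laurent series in $t$ therefore have no negative powers, which gives the extension.

Letting $t\to0$, we see that $P_\alpha$ is a projector of rank $\rho a$, that $A^\rho P_\alpha=0$, and that $P_\alpha$ and $Y_\alpha=P_\alpha Y_\alpha P_\alpha$ commute with $A$. The spectrum of $Y_\alpha$ on $\cV_\alpha$ lies in $\Gamma_\alpha$, so $Y_\alpha$ is invertible there. The relation $P_\alpha P_\beta=0$ also passes to the limit. For generic $D$ the ranks add up to $\sum\rho s_\rho=\dim\cR$. This proves (c).

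Let $\dot P=\partial_tP_\alpha(0,D)$ and $v\in\cK_\alpha$. Differentiate at $t=0$ the identities
\[
P_\alpha(t,D)(A+tD)=(A+tD)P_\alpha(t,D),\qquad tY_\alpha(t,D)=(A+tD)^\rho P_\alpha(t,D),
\]
and apply them to $v$. With $y=P_\alpha Dv\in\cV_\alpha$, this gives
\begin{equation}\label{eq:diff}
y=Dv+A\dot Pv,\qquad Y_\alpha v=A^{\rho-1}y .
\end{equation}
Thus $\cK_\alpha=Y_\alpha\cK_\alpha\subset\range N_\alpha^{\rho-1}$. Together with $N_\alpha^\rho=0$, this proves (a).

By (a) we can write $v=\wt\Xi_\rho\left[\begin{smallmatrix}\varphi\\\psi\end{smallmatrix}\right]$ with $\varphi=\Sigma_{\rho1}^*v$. From (\ref{eq:dual}), (\ref{eq:diff}) and $A^\rho y=0$,
\[
W_\rho\begin{bmatrix}\varphi\\\psi\end{bmatrix}=\wt\Sigma_\rho^*Dv=\wt\Sigma_\rho^*y=\begin{bmatrix}\Sigma_{\rho1}^*Y_\alpha v\\0\end{bmatrix}.
\]
Hence $\psi=G_\rho\varphi$ and $\Sigma_{\rho1}^*Y_\alpha v=S_\rho\varphi$. So $v\mapsto\varphi$ is injective and intertwines $Y_\alpha$ with $S_\rho$. Its image is an $a$-dimensional invariant subspace of $S_\rho$ with spectrum in $\Gamma_\alpha$, which must be the root subspace at $\gamma$. Finally, each eigenspace of $Y_\alpha$ in $\cV_\alpha$ is $N_\alpha$-invariant and so meets $\cK_\alpha$ nontrivially. This proves (b).
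\end{proof}

\begin{remark}\label{rem:Y}
Let $Y(D)=\sum_\alpha Y_\alpha$. For $D'$ near $D$, the count in Lemma~\ref{lem:res} shows that $Y_\alpha(0,D')$ is the sum of the matrices attached to the groups $(\rho,\gamma')$ of $D'$ with $\gamma'\in\Gamma_\alpha$. So $Y(D)$ is holomorphic on the set of generic directions. For the direction (\ref{eq:model}) it equals $\sum\gamma_bP_b$.
\end{remark}

\begin{remark}
The matrix in Theorem~\ref{thm:dec}(b) is the one that produces $H_0$ in \cite{Xu23}. Thus $H_0$ sees only the eigenvectors in the spaces $\cV_\alpha$. The decomposition in (c) has an algebraic precursor. Yakimova \cite{Yak06} showed that the coadjoint stabilizer of a generic linear functional on the commutant of $N$ consists of the maps that preserve the blocks of a Jordan decomposition. Her model functional is $X\mapsto\tr(DX)$ with $D$ as in (\ref{eq:model}).
\end{remark}

\section{Invariant subspace limits in a fixed direction}\label{sec:dir}

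We first block diagonalize the perturbed matrix. Let $P_\infty(t,D')$ be the spectral projector of $A+tD'$ for the eigenvalues that stay away from $0$. Let $P_*(t,D')$ be the projector that completes $P_\infty(t,D')$ and the $P_\alpha(t,D')$ to the identity. It vanishes if $D$ is generic. Put
\[
T(t,D')=\sum_\beta P_\beta(t,D')P_\beta(0,D),
\]
where $\beta$ runs over the groups and the symbols $\infty$ and $*$. Then $T$ is holomorphic, $T(0,D)=I$, and $P_\beta(t,D')T=TP_\beta(0,D)$. So for small $t\ne0$ the \emph{fixed} matrices $P_\beta(0,D)$ are spectral projectors of $T^{-1}(A+tD')T$. Since $T\to I$, we may use this matrix in place of $A+tD'$ when computing limits.

Let $B_\alpha=B_\alpha(t,D')$ be its restriction to $\cV_\alpha$. Then $B_\alpha(0,D)=N_\alpha$, and $t^{-1}B_\alpha^\rho$ is holomorphic with value $Y_\alpha|_{\cV_\alpha}$ at $(0,D)$. Fix a branch of the $\rho$th root on $\Gamma_\alpha$ and put $Q=(t^{-1}B_\alpha^\rho)^{1/\rho}$. This operator is holomorphic and invertible, and for $t\ne0$ it is a polynomial in $B_\alpha$.

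Let $t>0$, $z=t^{1/\rho}$ and $\omega=e^{2\pi i/\rho}$. Since $(z^{-1}Q^{-1}B_\alpha)^\rho=I$,
\[
\cV_\alpha=\cE_0\oplus\cdots\oplus\cE_{\rho-1},\qquad\cE_j=\ker(B_\alpha-\omega^jzQ).
\]
These are the spectral subspaces for the $\rho$ components of $Z_\alpha(t)$, so each has dimension $a$. For $J\subset\{0,\ldots,\rho-1\}$ put
\[
\cE_J=\bigoplus_{j\in J}\cE_j=\ker\Phi_J,\qquad\Phi_J=\prod_{j\in J}(B_\alpha-\omega^jzQ).
\]
For $J\neq\emptyset$, let $d(J)$ be the least $d\ge1$ with $\sum_{j\in J}\omega^{jd}\ne0$. By Newton's identities it is also the least $d\geq1$ for which the elementary symmetric function $e_d$ of the numbers $\omega^j$, $j\in J$, is nonzero. In particular $d(J)\le|J|$.

\begin{lemma}\label{lem:roots}
If $|J|=m$, then $\cE_J\to\ker N_\alpha^m$ as $t\to0^+$ and $D'\to D$. If $D'=D$ and $0<m<\rho$, then $\theta(\cE_J,\ker N_\alpha^m)\asymp t^{d(J)/\rho}$.
\end{lemma}

\begin{proof}
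We have $\Phi_J\to N_\alpha^m$, and both kernels have dimension $ma$. This gives the first claim. For the second, $d=d(J)<\rho$ implies $t=O(z^{d+1})$, so
\[
\Phi_J=N_\alpha^m+(-1)^de_dz^dQ(0,D)^dN_\alpha^{m-d}+O(z^{d+1}).
\]
A unit vector $v\in\cE_J$ satisfies $N_\alpha^mv=O(z^d)$, so it lies within $O(z^d)$ of $\ker N_\alpha^m$. Conversely, fix $v\in\ker N_\alpha^m$ with $N_\alpha^{m-d}v\ne0$. Then $\|\Phi_Jv\|\asymp z^d$. Since $\Phi_J$ is bounded, the distance from $v$ to $\cE_J$ is at least a positive constant times $z^d$.
\end{proof}

By Theorem~\ref{thm:dec}(a) we may identify $\cV_\alpha$ with $(\C[x]/(x^\rho))^a$ and $N_\alpha$ with multiplication by $x$. The operators that commute with $N_\alpha$ are then the $a\times a$ matrix polynomials modulo $x^\rho$. By the Smith normal form, each invariant subspace of $N_\alpha$ is generated as a module by
\begin{equation}\label{eq:smith}
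x^{i_1}u_1,\ \ldots,\ x^{i_a}u_a
\end{equation}
for some module basis $u_1,\ldots,u_a$ and some exponents $0\le i_j\le\rho$.

We also need to know that a small change of the direction can produce any small change of $Y_\alpha$ within this commutant. Let $C$ map the first vector of each chain in a Jordan basis of $\cV_\alpha$ to the last one, and the other basis vectors to zero. Then $\sum_{i=0}^{\rho-1}N_\alpha^iCN_\alpha^{\rho-1-i}=I$. Given operators $Y'_\alpha$ on $\cV_\alpha$ that commute with $N_\alpha$, let $\Delta$ act as $\Delta_\alpha=(Y_\alpha'-Y_\alpha)C$ on each $\cV_\alpha$ and as zero on the remaining summands. With $T=T(t,D)$, put
\begin{equation}\label{eq:mod}
\wt A(t)=A+t(D+T\Delta T^{-1}).
\end{equation}
Then $T^{-1}\wt A(t)T$ is block diagonal. Its block on $\cV_\alpha$ is $B_\alpha(t,D)+t\Delta_\alpha$, and
\begin{equation}\label{eq:modY}
\lim_{t\to0}t^{-1}(B_\alpha(t,D)+t\Delta_\alpha)^\rho=Y_\alpha+\sum_{i=0}^{\rho-1}N_\alpha^i\Delta_\alpha N_\alpha^{\rho-1-i}=Y'_\alpha .
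\end{equation}
We can now state the classification.

\begin{theorem}\label{thm:main}
Let $D$ be generic and let $\cM\subset\cR$ be an invariant subspace of $A$.
\begin{enumerate}
\item[(a)] $\cM$ is a $D$-limit if and only if it is invariant under $P_\alpha$ and $Y_\alpha$ for every group $\alpha$.
\item[(b)] $\cM$ is $D$-stable if and only if
\begin{equation}\label{eq:stable}
\cM=\bigoplus_\alpha\{v\in\cV_\alpha:A^{m_\alpha}v\in\cF_\alpha\},
\end{equation}
where for each group $\alpha=(\rho,\gamma)$ we have $0\le m_\alpha<\rho$, and $\cF_\alpha$ is a $Y_\alpha$-invariant subspace of $\cK_\alpha$ that equals $\{0\}$ or $\cK_\alpha$ whenever $\dim\ker(S_\rho-\gamma I)>1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Necessity in (a).} An invariant subspace of $A+t_jD_j$ is invariant under $P_\alpha(t_j,D_j)$ and $Y_\alpha(t_j,D_j)$, and these matrices converge to $P_\alpha$ and $Y_\alpha$. So a $D$-limit is invariant under $P_\alpha$ and $Y_\alpha$. In particular it is the direct sum of the subspaces $\cM_\alpha=\cM\cap\cV_\alpha$.

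\medskip\noindent\emph{Sufficiency in (b).} Fix $\alpha$ and write $m=m_\alpha$ and $f=\dim\cF_\alpha$. By Theorem~\ref{thm:dec}(b), either $f\in\{0,a\}$ or $Y_\alpha|_{\cK_\alpha}$ has a single Jordan block. In both cases $\cF_\alpha$ is the only $Y_\alpha$-invariant subspace of $\cK_\alpha$ with dimension $f$.

Let $t\to0^+$ and $D'\to D$, and choose any $f$-dimensional invariant subspace $\cF'\subset\cE_m$ of $B_\alpha$. It is invariant under $t^{-1}B_\alpha^\rho$, and $\cE_m\to\cK_\alpha$ by Lemma~\ref{lem:roots}. So its only possible limit point is $\cF_\alpha$, and $\cF'\to\cF_\alpha$ by compactness. For $J=\{0,\ldots,m-1\}$ the subspace $\cM'=\cE_J\oplus\cF'$ is $B_\alpha$-invariant, has dimension $ma+f$, and satisfies $\Phi_J\cM'\subset\cF'$. Each of its limit points is therefore contained in $\{v:N_\alpha^mv\in\cF_\alpha\}$. This subspace also has dimension $ma+f$, so $\cM'$ converges to it. Summing over $\alpha$ shows that $\cM$ is $D$-stable.

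\medskip\noindent\emph{Sufficiency in (a).} Write $\cM_\alpha$ in the form (\ref{eq:smith}), and let $X_\alpha$ be the module map with $X_\alpha u_j=ju_j$. The operator $Y'_\alpha=Y_\alpha+\epsilon X_\alpha$ leaves $\cM_\alpha$ invariant. For small $\epsilon\ne0$ its eigenvalues on $\cK_\alpha$ are nonzero. They are also distinct, because their discriminant is a polynomial in $\epsilon$ that does not vanish for large $\epsilon$.

Form $\wt A(t)$ as in (\ref{eq:mod}), and write its block on $\cV_\alpha$ as $N_\alpha+tD_\alpha+O(t^2)$. For the matrix $N_\alpha$ and the direction $D_\alpha$, the matrices $W_1=\cdots=W_\rho=S_\rho$ represent $N_\alpha^{\rho-1}D_\alpha|_{\cK_\alpha}$. By (\ref{eq:modY}) this operator is $Y'_\alpha|_{\cK_\alpha}$. So $D_\alpha$ is simple for $N_\alpha$, with $Y(D_\alpha)=Y'_\alpha$. By Theorem~\ref{thm:dec}, the subspaces attached to its groups are the root subspaces of $Y_\alpha'$, and each is spanned by one chain. Hence $\cM_\alpha$ is spanned by initial segments of these chains, and it is $D_\alpha$-stable by the previous step.

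Thus $\delta(\cM,\wt A(t))\to0$ as $t\to0^+$ for each small $\epsilon\ne0$. Since $\Delta=O(\epsilon)$, taking $\epsilon_j\to0$ and then $t_j$ small enough shows that $\cM$ is a $D$-limit.

\medskip\noindent\emph{Necessity in (b).} Let $\cM$ be $D$-stable, so that $\cM=\bigoplus\cM_\alpha$. Fix $\alpha$. We first prove the following claim.
\begin{quote}
If operators $Y^{(j)}\to Y_\alpha$ on $\cV_\alpha$ commute with $N_\alpha$ and have the single eigenvalue $\gamma$, then $\cM_\alpha$ is a limit of invariant subspaces of $Y^{(j)}$.
\end{quote}
Form (\ref{eq:mod}) with $Y'_\alpha=Y^{(j)}$, leaving the other groups unchanged, and let $\eta>0$. By $D$-stability, for large $j$ and small $t$ the matrix $T^{-1}\wt A(t)T$ has an invariant subspace within $\eta$ of $\cM$. Fix such a $j$. By (\ref{eq:modY}), for small $t$ the block on $\cV_\alpha$ has its spectrum in $Z_\alpha(t)$, where the other blocks have no eigenvalues. So the invariant subspace is also $P_\alpha$-invariant. Take a limit point $\cM'$ as $t\to0$. By (\ref{eq:modY}) and (\ref{eq:gap}), $P_\alpha\cM'$ is $Y^{(j)}$-invariant and lies within $O(\eta)$ of $\cM_\alpha$. This proves the claim.

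In the polynomial model, $\cK_\alpha=x^{\rho-1}\C^a$ and $Y_\alpha=\gamma I+K+xE(x)$, where $K\in\C^{a\times a}$ is nilpotent. Fix a Jordan basis of $K$ and an order of its blocks. Let $K_j$ arise from this Jordan form by putting $1/j$ in the superdiagonal positions between consecutive blocks. Then $K_j$ is nilpotent of rank $a-1$, so $\adj K_j\ne0$. We have
\[
\det\big(K_j+x(E(x)+E_j)\big)=x\tr\big((\adj K_j)(E(0)+E_j)\big)+O(x^2).
\]
So we can choose constant matrices $E_j\to0$ for which this determinant has a simple zero at $x=0$. Put
\[
Y^{(j)}=\gamma I+K_j+x(E(x)+E_j).
\]
On $\cV_\alpha$ the operator $Y^{(j)}-\gamma I$ is nilpotent. Its kernel is one-dimensional, because its local Smith form is $\diag(1,\ldots,1,x)$. Hence $Y^{(j)}$ has exactly one invariant subspace of each dimension.

Write $\dim\cM_\alpha=ma+f$ with $0\le m<\rho$ and $0\le f\le a$. The invariant subspace of $Y^{(j)}$ with this dimension is
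\[
\{v:N_\alpha^mv\in\cF\},\qquad\cF=x^{\rho-1}\ker K_j^f .
\]
Here $\ker K_j^f$ is the span of the first $f$ basis vectors. It is $K$-invariant and independent of $j$. By the claim, $\cM_\alpha$ equals the displayed subspace. This gives (\ref{eq:stable}) with $\cF_\alpha=\cF=N_\alpha^m\cM_\alpha$.

The last formula shows that $\cF$ does not depend on the order of the blocks. Suppose $K$ has $q\ge2$ blocks and $f>0$. Use the orders $1,\ldots,q$ and $q,\ldots,1$. Then $\cF$ contains the eigenvectors of both block $1$ and block $q$. By the first order it contains all of the blocks $1,\ldots,q-1$, and by the second it contains all of the blocks $2,\ldots,q$. So $\cF=\cK_\alpha$. Since $q=\dim\ker(S_\rho-\gamma I)$, the proof is complete.
\end{proof}

For $A=0$ we have $S_1=D$, and part (b) is the theorem of \cite{BarGK78,CamD79} for the invertible matrix $D$. Letting $D$ vary gives the next result.

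\begin{corollary}\label{cor:marked}
For an invariant subspace $\cM\subset\cR$ the following are equivalent.
\begin{enumerate}
\item[(a)] $\cM$ is marked.
\item[(b)] $\cM$ is $D$-stable for some simple $D$.
\item[(c)] $\cM$ is a $D$-limit for some generic $D$.
\end{enumerate}
For a simple $D$, the $D$-limits in $\cR$ are the $\prod_\rho(\rho+1)^{s_\rho}$ subspaces $\bigoplus_\alpha\ker N_\alpha^{m_\alpha}$ with $0\le m_\alpha\le\dim\cV_\alpha$, and all of them are $D$-stable.
\end{corollary}

\begin{proof}
For simple $D$ each $N_\alpha$ has one Jordan block, so the last statement follows from Theorem~\ref{thm:main}. If $\cM$ is marked, take (\ref{eq:model}) in a Jordan basis adapted to $\cM$, with distinct nonzero $\gamma_b$. The spaces $\cV_\alpha$ are then the spans of the chains, so (b) holds. Clearly (b) implies (c). If (c) holds, then $\cM=\bigoplus\cM_\alpha$, and each $\cM_\alpha$ is marked in $\cV_\alpha$ by (\ref{eq:smith}).
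\end{proof}

\section{Invariant subspaces that survive almost every direction}\label{sec:ae}

A \emph{chain projector} is a projector on $\cR$ that commutes with $N$ and whose range is spanned by one Jordan chain. Equivalently, it is one of the coordinate projectors $P_b$ of some Jordan basis. The following algebraic lemma is close to the descriptions of hyperinvariant subspaces in \cite{AstW09,FilHL77}. We need it for one block size at a time.

\begin{lemma}\label{lem:alg}
Let $\cM\subset\cR$ be invariant and let $s_\rho>0$. Then $\cM$ is invariant under all chain projectors of rank $\rho$ if and only if, for some $m\in\{0,\ldots,\rho\}$,
\begin{equation}\label{eq:sand}
\ker N^m\cap\range N^{\rho-m}\ \subset\ \cM\ \subset\ \ker N^m+\range N^{\rho-m}.
\end{equation}
In this case $\dim P\cM=m$ for each such projector $P$, and we write $m=m_\rho$. The condition holds for all block sizes $\rho$ if and only if $\cM$ is hyperinvariant.
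\end{lemma}

\begin{proof}
Assume (\ref{eq:sand}), and let $P$ be a chain projector of rank $\rho$ with range $\cC$. It maps the right side of (\ref{eq:sand}) into $\cC\cap\ker N^m=N^{\rho-m}\cC$, which is contained in the left side. So $P\cM=N^{\rho-m}\cC\subset\cM$.

For the converse, fix a Jordan basis with chain spans $\cC_b$ and a chain $c$ of length $\rho$. Put $m=\dim(\cM\cap\cC_c)$, so that $\cM\cap\cC_c=N^{\rho-m}\cC_c$. Let $X$ commute with $N$. For $b\ne c$, both $P_c+P_bXP_c$ and $P_c+P_cXP_b$ are chain projectors of rank $\rho$. Also, $P_cXP_c$ is a polynomial in $N$ times $P_c$. Hence $\cM$ is invariant under $XP_c$ and $P_cX$.

Let $v=N^{\rho-m}w$ with $N^mv=0$. Since $N^\rho w=0$, some $X$ in the commutant maps the last vector $u$ of chain $c$ to $w$. Then $v=XP_cN^{\rho-m}u\in\cM$. This is the left inclusion.

Next let $v\in\cM$. For each $b$ choose a map $X:\cC_b\to\cC_c$ that intertwines $N$ and is injective if $\rho_b\le\rho$ and surjective otherwise. Then $XP_bv\in\cM\cap\cC_c$. In the injective case $N^mP_bv=0$. In the surjective case $\ker X=N^\rho\cC_b$, so $P_bv\in N^{\rho-m}\cC_b$. Summing over $b$ gives the right inclusion.

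If the condition holds for all sizes, then $\cM$ is invariant under $X=\sum_cXP_c$, so it is hyperinvariant. The converse is immediate.
\end{proof}

\begin{theorem}\label{thm:hyper}
For an invariant subspace $\cM\subset\cR$ the following are equivalent.
\begin{enumerate}
\item[(a)] $\cM$ is hyperinvariant.
\item[(b)] $\cM$ is $D$-stable for every generic $D$.
\item[(c)] The directions $D\in\C^{n\times n}$ for which $\cM$ is a $D$-limit do not form a null set.
\end{enumerate}
In particular, if $\cM$ is not hyperinvariant, then $\liminf_{t\to0^+}\delta(\cM,A+tD)>0$ for almost every $D$.
\end{theorem}

\begin{proof}
Let $\cM$ be hyperinvariant and $D$ generic. Then $\cM=\bigoplus\cM_\alpha$, and $\cM_\alpha\subset(\C[x]/(x^\rho))^a$ is invariant under all matrix polynomials. So $\cM_\alpha=\ker N_\alpha^{m}$ for some $m$, and $m=m_\rho$ by Lemma~\ref{lem:alg}. Theorem~\ref{thm:main}(b) gives (b). Clearly (b) implies (c).

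Assume (c). By Theorem~\ref{thm:main}(a), the inclusion $Y(D)\cM\subset\cM$ holds on a set of generic directions that is not null. The generic directions form the complement of a complex hypersurface, which is connected, and $Y(D)$ is holomorphic there by Remark~\ref{rem:Y}. So the inclusion holds for every generic $D$. Apply it to (\ref{eq:model}) with distinct nonzero $\gamma_b$. Then $\cM$ is invariant under $\sum\gamma_bP_b$, and hence under each $P_b$. The Jordan basis is arbitrary, so Lemma~\ref{lem:alg} gives (a).
\end{proof}

\begin{remark}\label{rem:multi}
Every invariant subspace of a matrix near $A$ splits along the spectral projectors of the eigenvalue clusters, and these projectors converge to those of $A$. Being marked or hyperinvariant can also be checked in each root subspace. So the equivalences in Corollary~\ref{cor:marked} and Theorem~\ref{thm:hyper} hold for all invariant subspaces of $A$, if ``generic'' and ``simple'' are required at every eigenvalue.
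\end{remark}

A Schur basis of a derogatory matrix is not stable under all perturbations; see \cite{MinNO21}. For almost all perturbations the situation is different.

\begin{corollary}\label{cor:flag}
A complete flag of invariant subspaces of $A$ is a limit of invariant flags of $A+tD$ for almost every $D\in\C^{n\times n}$ if and only if all its members are hyperinvariant. Such a flag exists if and only if no eigenvalue of $A$ has two Jordan blocks of the same size.
\end{corollary}

\begin{proof}
Necessity follows from Theorem~\ref{thm:hyper} and Remark~\ref{rem:multi}. For sufficiency, approximate each $\ker N_\alpha^m$ by $\cE_{\{0,\ldots,m-1\}}$. This choice preserves inclusions.

A flag of hyperinvariant subspaces exists exactly when the commutant of $A$ is triangularizable. Two equal blocks at one eigenvalue give two nilpotent elements of the commutant whose product is not nilpotent, which rules this out. Suppose the sizes at an eigenvalue are distinct. An operator in the commutant maps the $i$th vector of chain $b$ to a combination of $j$th vectors of chains $c$ with $j\le i$ and $\rho_c-j\ge\rho_b-i$. Then $2j-\rho_c<2i-\rho_b$ unless $(c,j)=(b,i)$. Ordering the basis by $2i-\rho_b$ makes the commutant triangular.
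\end{proof}

We turn to directions of rank $p$. For $p<s$ they are never generic, but Theorem~\ref{thm:dec} still applies to their groups.

\begin{theorem}\label{thm:rank}
Let $\rho_1\ge\cdots\ge\rho_s$ be the block sizes of $N$, let $1\le p\le s$, and let $\cM\subset\cR$ be invariant. If for each $\rho\in\{\rho_1,\ldots,\rho_p\}$ the inclusions (\ref{eq:sand}) hold with some $m$, then $\cM$ survives $D=UV^T$ for almost all $U,V\in\C^{n\times p}$. Otherwise it survives only for a null set of pairs $(U,V)$.

In particular, $\cM$ survives almost every rank one direction if and only if
\[
\range N^{k-m}\subset\cM\subset\ker N^m\qquad\text{for some } m\in\{0,\ldots,k\}.
\]
\end{theorem}

\begin{proof}
Let $\sigma=\rho_p$. Call $D=UV^T$ \emph{regular} if $W_{\sigma+1},\ldots,W_k$ are invertible and $D$ has $p$ groups with $\rho\ge\sigma$. Since $\rank W_\sigma\le p$, we have $\rank S_\sigma\le r$, where $r=p-\sum_{j>\sigma}s_j$. So the condition on the groups says that each $S_\rho$ with $\rho>\sigma$ has simple eigenvalues, and that the polynomial $\det(xI-S_\sigma)/x^{s_\sigma-r}$ has simple nonzero roots. Regularity is therefore the nonvanishing of a polynomial in $(U,V)$. It holds for $\sum_{b\le p}\gamma_bC_b$ with distinct nonzero $\gamma_b$. Hence the regular pairs form a connected open set of full measure.

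A regular $D$ has no group with $\rho<\sigma$, since such a group would give $\rank W_\rho>p$. Its projectors $P_\alpha$ are chain projectors of ranks $\rho_1,\ldots,\rho_p$. As in Remark~\ref{rem:Y}, $Y(D)$ is holomorphic on the set of regular pairs.

We claim that $\cM$ survives a regular $D$ if and only if it is invariant under all $P_\alpha$. Necessity follows as in Theorem~\ref{thm:main}(a), and the same argument gives $Y(D)\cM\subset\cM$.

For sufficiency, Lemma~\ref{lem:roots} handles the components $P_\alpha\cM$. Let $B_*(t)$ be the block of $T^{-1}(A+tD)T$ on $\range P_*(0,D)$. The Jordan blocks of $N_*=B_*(0)$ have the sizes $\rho_{p+1},\ldots,\rho_s$. For small $t\ne0$ the other diagonal blocks are invertible. Since $\rank((A+tD)^i-A^i)\le ip$, we get for $i\le\sigma$
\[
\dim\ker B_*(t)^i=\dim\ker(A+tD)^i\ge\dim\ker A^i-ip=\dim\ker N_*^i .
\]
The reverse inequality holds for small $t$ by semicontinuity of the rank. As $N_*^\sigma=0$, it follows that $B_*(t)$ is similar to $N_*$. The kernel of $X\mapsto B_*(t)X-XN_*$ then has constant dimension, so it contains elements $X(t)\to I$. These carry $P_*(0,D)\cM$ to nearby invariant subspaces of $B_*(t)$. This proves the claim.

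If the stated inclusions hold, Lemma~\ref{lem:alg} and the claim show that $\cM$ survives every regular direction. Conversely, suppose $\cM$ survives for a set of pairs that is not null. By holomorphy, $Y(D)\cM\subset\cM$ for every regular $D$. The directions $\sum_{b\le p}\gamma_bC_b$, taken in all Jordan bases, show that $\cM$ is invariant under all chain projectors of ranks $\rho_1,\ldots,\rho_p$. Lemma~\ref{lem:alg} gives the inclusions. For $p=1$ we have $\rho=k$, and $\range N^{k-m}\subset\ker N^m$ simplifies (\ref{eq:sand}) as stated.
\end{proof}

The generic condition cannot be omitted from Corollary~\ref{cor:marked}(c) or from Theorem~\ref{thm:hyper}(b).

\begin{example}
Let $A=J_3\oplus J_1$ and
\[
A+tD=\begin{bmatrix}0&1&0&0\\0&0&1&0\\0&0&0&t\\t&0&0&0\end{bmatrix}.
\]
Here $W_3=0$. The eigenvalues are the four roots of $\lambda^4=t^2$, with eigenvectors $(1,\lambda,\lambda^2,t/\lambda)^T$. The divided difference of two eigenvectors is $(0,1,\lambda_1+\lambda_2,-t/(\lambda_1\lambda_2))^T$. So each two-dimensional invariant subspace tends to the span of $(1,0,0,0)^T$ and $(0,1,0,c)^T$ for some $c$ with $c^4=1$. These limits are not marked, because the only marked subspace spanned by a single chain of length two is $\range A$. The hyperinvariant subspaces $\range A$ and $\ker A$ do not survive $D$.
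\end{example}

\section{Exact fractional order of convergence}\label{sec:rate}

For $0<m<\rho$ define
\[
d(\rho,m)=\max\{d(J):J\subset\{0,\ldots,\rho-1\},\ |J|=m\}.
\]
This is the largest $d$ for which some $m$ distinct $\rho$th roots of unity have vanishing power sums of orders $1,\ldots,d-1$. Vanishing sums of roots of unity also occur in the worst-case rates for stable subspaces in \cite{RanRR93}.

The number $d(\rho,m)$ is a proper divisor of $\rho$. Indeed, it is at most $m$, and the power sum of order $i$ is a Galois conjugate of the one of order $\gcd(i,\rho)$. Taking for $J$ a union of cosets of the subgroup of order $\gcd(\rho,m)$ gives $d(\rho,m)\ge\gcd(\rho,m)$.

Equality holds when $\rho$ is a power of a prime $\ell$. If $d(J)=\ell^c$, then $\sum_{j\in J}x^j$ vanishes at $\omega,\omega^\ell,\ldots,\omega^{\ell^{c-1}}$. It is then divisible in $\mathbb Z[x]$ by $c$ distinct cyclotomic polynomials, each with value $\ell$ at $x=1$. So $\ell^c$ divides $m$. For other $\rho$ the inequality can be strict: $J=\{0,4,8,1,7\}$ shows that $d(12,5)\ge2$.

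\begin{theorem}\label{thm:rate}
Let $\cM\subset\cR$ be hyperinvariant and different from $\{0\}$ and $\cR$. With $m_\rho$ as in Lemma~\ref{lem:alg}, put
\[
q=\max\left\{\frac{\rho}{d(\rho,m_\rho)}:\ s_\rho>0,\ 0<m_\rho<\rho\right\}.
\]
Then, as $t\to0^+$, we have $\delta(\cM,A+tD)=O(t^{1/q})$ for every generic $D$, and
\[
\delta(\cM,A+tD)\asymp t^{1/q}\qquad\text{for every simple }D.
\]
\end{theorem}

\begin{proof}
The set that defines $q$ is not empty. Otherwise $\cM$ would contain one chain of a Jordan basis and meet another only in $\{0\}$. A nonzero map in the commutant from the first chain to the second would then contradict hyperinvariance. So $q$ is an integer and $q\ge2$.

Since $T(t,D)=I+O(t)$, it is enough to consider $T^{-1}(A+tD)T$. For generic $D$, the proof of Theorem~\ref{thm:hyper} gives $\cM=\bigoplus_\alpha\ker N_\alpha^{m_\rho}$. In each group choose a set $J$ with $|J|=m_\rho$, and with $d(J)=d(\rho,m_\rho)$ if $0<m_\rho<\rho$. By Lemma~\ref{lem:roots} and (\ref{eq:gap}), the sum of the subspaces $\cE_J$ lies within $O(t^{1/q})$ of $\cM$.

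Now let $D$ be simple, and let $\cM'$ be any invariant subspace of $T^{-1}(A+tD)T$. It is invariant under the fixed projectors $P_\beta(0,D)$. Take a group $\alpha$ whose size $\rho$ attains the maximum $q$. The eigenvalues of $B_\alpha$ are simple, so $P_\alpha\cM'=\cE_J$ for one of the finitely many sets $J$. If $|J|\ne m_\rho$, then $\theta(P_\alpha\cM,P_\alpha\cM')=1$. If $|J|=m_\rho$, this gap has the exact order $t^{d(J)/\rho}$, and $d(J)/\rho\le1/q$. The lower bound follows from (\ref{eq:gap}).
\end{proof}

\begin{example}
Let $A=J_6\oplus J_4$. No invariant subspace other than $\{0\}$ and $\C^{10}$ is stable. For simple $D$ the eigenvalues of $A+tD$ have the orders $t^{1/6}$ and $t^{1/4}$, and $\ker A$ is approached at the exact order $t^{1/6}$. The span of the first three vectors of the long chain and the first two of the short chain is hyperinvariant, with $m_6=3$ and $m_4=2$. It is approached at the exact order $t^{1/2}$, faster than any of the eigenvalues converge.
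\end{example}

\begin{remark}
The dichotomy in Theorem~\ref{thm:hyper} needs the complex field. Let $A$, the eigenvalue and a simple direction $D$ be real, and let $\cM\subset\cR$ be hyperinvariant. By Lemma~\ref{lem:roots} and (\ref{eq:gap}), the invariant subspaces of $A+tD$ that tend to $\cM$ correspond to the choices of $m_\rho$ of the $\rho$th roots of $\gamma$ in each group $(\rho,\gamma)$. Such a subspace is real when the choice is closed under conjugation, and only then. So $\cM$ is a limit of \emph{real} invariant subspaces as $t\to0^+$ if and only if $S_\rho$ has no negative eigenvalue for every even $\rho$ with $m_\rho$ odd. If there is such a $\rho$, both outcomes occur on open sets of real directions.
\end{remark}

\section{Conclusions}\label{sec:con}

For a generic direction $D$ we classified the limits of the invariant subspaces of $A+tD+o(t)$ and the subspaces that are stable under these perturbations. This gives a perturbation meaning to each term of the chain
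\[
\text{stable}\ \Longrightarrow\ \text{hyperinvariant}\ \Longrightarrow\ \text{marked}.
\]
The three classes consist of the subspaces that survive all small perturbations, almost all complex directions, and at least one generic direction, respectively. We also obtained the criterion for low rank directions and, for simple directions, the exact order of convergence to a nontrivial hyperinvariant subspace. The $D$-stable subspaces for nongeneric $D$ are not classified here.

\begin{thebibliography}{99}
\bibitem{AstW09} P. Astuti and H.K. Wimmer. Hyperinvariant, characteristic and marked subspaces. \emph{Oper. Matrices}, 3:261--270, 2009. arXiv:1606.07201.
\bibitem{BarGK78} H. Bart, I. Gohberg, and M.A. Kaashoek. Stable factorizations of monic matrix polynomials and stable invariant subspaces. \emph{Integral Equations Operator Theory}, 1:496--517, 1978.
\bibitem{Bau85} H. Baumg\"artel. \emph{Analytic Perturbation Theory for Matrices and Operators}. Birkh\"auser, Basel, 1985.
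\bibitem{CamD79} S. Campbell and J. Daughtry. The stable solutions of quadratic matrix equations. \emph{Proc. Amer. Math. Soc.}, 74:19--23, 1979.
\bibitem{FilHL77} P.A. Fillmore, D.A. Herrero, and W.E. Longstaff. The hyperinvariant subspace lattice of a linear transformation. \emph{Linear Algebra Appl.}, 17:125--132, 1977.
\bibitem{GohLR86} I. Gohberg, P. Lancaster, and L. Rodman. \emph{Invariant Subspaces of Matrices with Applications}. Wiley, New York, 1986.
\bibitem{HorM94} L. H\"ormander and A. Melin. A remark on perturbations of compact operators. \emph{Math. Scand.}, 75:255--262, 1994.
\bibitem{Kat80} T. Kato. \emph{Perturbation Theory for Linear Operators}, 2nd edition. Springer, Berlin, 1980.
\bibitem{Lid66} V.B. Lidskii. Perturbation theory of non-conjugate operators. \emph{USSR Comput. Math. Math. Phys.}, 6:73--85, 1966.
\bibitem{MinNO21} A. Minenkova, E. Nitch-Griffin, and V. Olshevsky. Gohberg--Kaashoek numbers and forward stability of the Schur canonical form. arXiv:2110.15334, 2021.
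\bibitem{MorBO97} J. Moro, J.V. Burke, and M.L. Overton. On the Lidskii--Vishik--Lyusternik perturbation theory for eigenvalues of matrices with arbitrary Jordan structure. \emph{SIAM J. Matrix Anal. Appl.}, 18:793--817, 1997.
\bibitem{MorD03} J. Moro and F.M. Dopico. Low rank perturbation of Jordan structure. \emph{SIAM J. Matrix Anal. Appl.}, 25:495--506, 2003.
\bibitem{RanRR93} A.C.M. Ran, L. Rodman, and A.L. Rubin. Stability index of invariant subspaces of matrices. \emph{Linear Multilinear Algebra}, 36:27--39, 1993.
\bibitem{SjoZ07} J. Sj\"ostrand and M. Zworski. Elementary linear algebra for advanced spectral problems. \emph{Ann. Inst. Fourier}, 57:2095--2141, 2007.
\bibitem{SteS90} G.W. Stewart and J.-G. Sun. \emph{Matrix Perturbation Theory}. Academic Press, Boston, 1990.
\bibitem{VisL60} M.I. Vishik and L.A. Lyusternik. The solution of some perturbation problems for matrices and selfadjoint or non-selfadjoint differential equations I. \emph{Russian Math. Surveys}, 15:1--73, 1960.
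\bibitem{Xu23} H. Xu. Invariant subspace perturbation of a matrix with Jordan blocks. arXiv:2311.12219, 2023.
\bibitem{Yak06} O.S. Yakimova. The centralisers of nilpotent elements in the classical Lie algebras. arXiv:math/0407065, 2004.
\end{thebibliography}

\end{document}
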